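# The Limits of Green Simulation When the State Is a High-Dimensional Gaussian Random Walk

Claude

*Autonomous unpublished manuscript*

Green simulation reuses earlier experiments to estimate expected performance in the current state. Its original convergence theorem requires an ergodic state process. We determine how much reuse can achieve in a basic setting where the state wanders away for good. The state is a driftless Gaussian random walk in dimension $d\ge3$ with step covariance $\delta I$, $\delta\le1$. Each experiment evaluates a bounded black-box model at $r$ inputs, drawn from the unit-covariance Gaussian centered at the state. Let $N=r/\delta$ and $d^{m-1}\le N<d^m$. As the number of experiments tends to infinity, the minimax mean squared error is, within absolute constant factors, the reciprocal of

$$r+\frac Nd\left(\frac{d^{m+1}}N\right)^{2^{-m}}.$$

For estimators that are unbiased given the state history, the corresponding quantity is $r+N/d$, and the mixture likelihood ratio estimator attains it. For estimators that see only states and outputs, such as stochastic kriging, we find the exact exponent when $r$ and $N$ are polynomial in $d$. Both classes can lose a power of $d$ to a new estimator that learns higher derivatives from older experiments.

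CCS Concepts: • **Computing methodologies** → **Modeling and simulation**

Additional Key Words and Phrases: Likelihood ratio method, score function method, simulation metamodeling, minimax error, Abel–Goncharov interpolation

## 1 INTRODUCTION

Suppose that a risk model is run every day with freshly observed market data. Feng and Staum (2017) proposed keeping the output of these experiments and using it to answer later questions, a practice they named *green simulation*. They proved that, for an ergodic state process and under integrability conditions, likelihood ratio (LR) estimators at a fixed state have variance of order $1/(nr)$ after $n$ experiments of $r$ replications each.

Their credit risk example lies outside that theorem, because asset values are not ergodic. In that example the mixture likelihood ratio (MLR) estimator still gave a large gain, stochastic kriging failed, and very old output harmed the other LR estimators. They asked which old output is worth reusing. Behind this is a more basic question: if the state has many coordinates and does not return, what is an archive of experiments worth to the best possible estimator? This article answers both questions for Gaussian states and inputs.

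### 1.1 Settings

The state $X_n\in\mathbb R^d$ is a random walk with $\mathcal N(0,\delta I)$ steps. The $n$th experiment evaluates an unknown function $F$, with $|F|\le1$, at $r$ inputs drawn from $\mathcal N(X_n,I)$. The target is the mean output under the current input distribution.

For example, let $d$ asset values follow a nondegenerate correlated geometric Brownian motion with zero logarithmic drift, and let risk over a fixed horizon be reassessed periodically. A linear change of the log-asset coordinates gives our setting, with $\delta$ equal to the period divided by the horizon. Then $N=r/\delta$ is the number of replications run during one horizon.

### 1.2 Contributions

Call the reciprocal of the minimax mean squared error (MSE) the *effective sample size*. Standard Monte Carlo (SMC) achieves $r$. In the setting above, for $d\ge3$, $\delta\le1$, and $n\to\infty$, we prove the following.

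1. **All estimators.** The effective sample size is of order $r+(N/d)(d^{m+1}/N)^{2^{-m}}$, where $d^{m-1}\le N<d^m$. The constants do not depend on $d$, $r$, or $\delta$ (Theorem 5.3).
2. **Conditionally unbiased estimators.** It is of order $r+N/d$, and MLR is optimal in this class up to an absolute constant (Theorem 5.4).
3. **Estimators that see only states and outputs.** If $d\to\infty$ with $r$ and $N$ polynomial in $d$, it equals $r+\max_{j\ge0}(N^j/d^{j(j-1)/2})^{1/(j+1)}$ up to a factor $d^{o(1)}$ (Theorem 5.6).

The lower bounds hold for every $n$. As an illustration, if $r=d$ and $\delta=1/d$, then the last two classes improve on SMC by at most $d^{o(1)}$, whereas the best estimator improves on it by order $d^{1/4}$.

The improvement comes from a new *nested window* estimator. It estimates the level of the response from recent experiments, the gradient from a longer history, the Hessian from a still longer history, and so on. In polynomial regimes with $N=d^{\kappa+o(1)}$, $\kappa$ not an integer, and a polynomial gain from reuse, the length of its memory is necessary (Corollary 5.5). There, every optimal estimator uses experiments so old that their likelihood ratios typically have second moments above $e^{\sqrt d}$.

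### 1.3 Literature Review

The MLR estimator comes from multiple importance sampling (Hesterberg 1995; Veach and Guibas 1995; Owen and Zhou 2000). Related work on reuse has developed LR metamodels (Dong et al. 2018; Feng and Jiang 2020), designs for nested simulation (Feng and Song 2020), and reuse within optimization (Eckman and Feng 2018; Liu and Zhou 2020). Chatterjee and Diaconis (2018) determined the sample size required by importance sampling between two distributions. These works analyze particular estimators or families of estimators. We know of no earlier minimax result for reuse along a transient state process.

Tracking a slowly moving quantity is an old subject. The case $m=1$ of our rate, an MSE of order $N^{-1/2}$, is the classical rate for filtering a random walk in noise (Muth 1960). Gokhale et al. (2026) allocate budgets for slowly varying sequences using estimates of successive differences. Derivative corrections for a moving target appear in Tran and Cutkosky (2022) and Li and Song (2026). Estimating derivatives by score functions is standard (Rubinstein and Shapiro 1993). Our contribution here is the hierarchy of windows and the proof of its optimality.

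Rates that change at $N=d^m$ are known for kernel regression with independent design points (Ghorbani et al. 2021; Lu et al. 2023). Our design is a random-walk path, and the exponents differ.

We use several known tools:

- Abel–Goncharov interpolation (Gontcharoff 1930; Cavaretta et al. 1980).
- The forecaster of Vovk (2001) and Azoury and Warmuth (2001).
- The van Trees argument (Gill and Levit 1995).
- Random signs on small cells (Bakhvalov 1959).
- The variance bound of Godambe and Joshi (1965).
- The log-determinant chain rule used by Srinivas et al. (2010).

## 2 GREEN SIMULATION WITH A TRANSIENT STATE

The following assumptions are in force throughout.

- (A1) $d\ge3$, $0<\delta\le1$, $X_0=0$, and the increments $X_n-X_{n-1}$ are independent $\mathcal N(0,\delta I_d)$ vectors.
- (A2) Experiment $n\ge1$ has inputs $Y_n^{(j)}=X_n+Z_n^{(j)}$, $j=1,\dots,r$. The $Z_n^{(j)}$ are standard normal vectors, independent of each other and of the states.
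- (A3) The outputs are $F(Y_n^{(j)})$, where $F:\mathbb R^d\to[-1,1]$ is a fixed Borel function, known only through these outputs.

Let $h(\cdot;x)$ be the $\mathcal N(x,I)$ density, and let $Z$ denote an independent standard normal vector. Write $Pg(x)=\mathbb E g(x+Z)$. The response surface is $\mu=PF$.

An *estimator* $\widehat\mu$ is a possibly randomized function of the states, inputs, and outputs of experiments $1,\dots,n$. It may depend on $n,d,r,\delta$. It is *conditionally unbiased* if $\mathbb E[\widehat\mu\mid X_1,\dots,X_n]=\mu(X_n)$ for every $F$. It is *output-only* if it depends only on states and outputs. Stochastic kriging (Ankenman et al. 2010) is output-only, however its kernel, trend, and variances are fitted. Define

$$R_n^{\rm all}=\inf_{\widehat\mu}\ \sup_F\ \mathbb E\big(\widehat\mu-\mu(X_n)\big)^2,$$

where the expectation includes the state path. Define $R_n^{\rm unb}$ and $R_n^{\rm out}$ by restricting the infimum to the two classes. SMC belongs to both and has MSE at most $1/r$.

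Put $N=r/\delta$ and

$$A_j=(d^{j+1}/N)^{2^{-j}},\qquad A=\max_{j\ge0}A_j.\tag{1}$$

We have $A_{j+1}\ge A_j$ exactly when $N\ge d^j$. Hence $A=A_m>1$ when $d^{m-1}\le N<d^m$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor. Positive constants $c,C$ are absolute unless stated otherwise. The $k$th order score function $D_x^kh(y;x)/h(y;x)$ is the Hermite tensor $H_k(y-x)$. For every $k$-tensor $\Theta$,

$$D^k\mu(x)=\mathbb E[F(x+Z)H_k(Z)],\qquad \mathbb E\langle\Theta,H_k(Z)\rangle^2\le k!\,|\Theta|^2.\tag{2}$$

Taking $\Theta=D^k\mu(x)$ gives $|D^k\mu(x)|^2\le k!$.

As a benchmark, let $\nu=r\sum_{k=1}^nh(\cdot;X_k)$ and consider

$$\widehat\mu^{MLR}=\sum_{k=1}^n\sum_{j=1}^r\frac{h(Y_k^{(j)};X_n)}{\nu(Y_k^{(j)})}F(Y_k^{(j)}).$$

**Proposition 2.1.** *The MLR estimator is conditionally unbiased. For $n\ge\lceil1/(4d\delta)\rceil$, its MSE is at most $8/(r+N/d)$.*

*Proof.* Unbiasedness follows by summing the expectations of the terms. Let $L=\lceil1/(4d\delta)\rceil$. Bound the variance of each term by its second moment, and apply the inequality between arithmetic and harmonic means. The conditional variance is at most

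$$\int\frac{h(y;X_n)^2}{\nu(y)}\,dy\le\frac1{rL^2}\sum_{t=0}^{L-1}\int\frac{h(y;X_n)^2}{h(y;X_{n-t})}\,dy=\frac1{rL^2}\sum_{t=0}^{L-1}e^{|X_n-X_{n-t}|^2}.$$

The $t$th exponential has mean $(1-2t\delta)^{-d/2}\le\sqrt2$. Finally, $5rL\ge r+N/d$. □

## 3 GREEN SIMULATION VIA ABEL–GONCHAROV INTERPOLATION

Taylor's formula takes all derivatives at one point. Abel–Goncharov interpolation takes each order of derivative at a different point, which lets us obtain different orders from experiments of different ages.

Given $x,z_0,\dots,z_{m-1}\in\mathbb R^d$ and independent uniform variables $U_0,\dots,U_{m-1}$ on $[0,1]$, define

$$s_0=x,\qquad v_k=s_k-z_k,\qquad s_{k+1}=z_k+U_kv_k.\tag{3}$$

**Lemma 3.1.** *For $f\in C^m$ there is a unique polynomial $q$ of degree less than $m$ with $D^kq(z_k)=D^kf(z_k)$ for $0\le k<m$. Its homogeneous part of degree $k$ depends only on $f$ and $z_k,\dots,z_{m-1}$. Moreover,*

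$$q(x)=\sum_{k<m}\mathbb E_U D^kf(z_k)[v_0,\dots,v_{k-1}],\qquad f(x)-q(x)=\mathbb E_UD^mf(s_m)[v_0,\dots,v_{m-1}].$$

*Proof.* The interpolation conditions determine the homogeneous parts of $q$ successively, from degree $m-1$ downward. This proves the first two claims. By the fundamental theorem of calculus,

$$D^kf(s_k)[v_0,\dots,v_{k-1}]=D^kf(z_k)[v_0,\dots,v_{k-1}]+\mathbb E_{U_k}D^{k+1}f(s_{k+1})[v_0,\dots,v_k].$$

Iterate this identity, once for $q$ and once for $f$. □

The next lemma shows that the interpolation error along the state history does not grow with the dimension.

**Lemma 3.2.** *Fix integers $1\le L_0\le\dots\le L_{m-1}$ and $0\le t_k<L_k$, and put $w_k=L_k\delta$. For $n\ge\max_kt_k$, take $x=X_n$ and $z_k=X_{n-t_k}$. Then, for $k\le m$,*

$$\mathbb E\prod_{j<k}|v_j|^2\le(2k-1)!!\prod_{j<k}dw_j.\tag{4}$$

*If $q$ interpolates $\mu$, then*

$$\limsup_{n\to\infty}\ \sup_F\ \mathbb E\big(\mu(X_n)-q(X_n)\big)^2\le(2m)!\prod_{j<m}w_j.\tag{5}$$

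*Proof.* Given the $U$'s, $v_j$ is a convex combination of differences of states whose ages are below $L_j$. It is therefore centered Gaussian with covariance $\sigma_j^2I$, where $\sigma_j^2\le w_j$. Hölder's inequality gives Equation (4). It also gives

$$\mathbb E\prod_{j<m}\langle\xi,v_j\rangle^2\le(2m-1)!!\,|\xi|^{2m}\prod_{j<m}w_j,\qquad\xi\in\mathbb R^d.\tag{6}$$

Abbreviate $[v_0,\dots,v_{m-1}]$ to $[v]$. By Lemma 3.1 and Jensen's inequality, it suffices to bound $\mathbb E(D^m\mu(s_m)[v])^2$. In the rest of this proof, $o(1)$ refers to $n\to\infty$ and is uniform in $F$.

Write $s_m=X_{n-L_{m-1}}+\zeta$. The pair $(\zeta,v)$ is independent of $X_{n-L_{m-1}}$, and its law does not depend on $n$. Let $\chi^2$ be the density of $X_{n-L_{m-1}}\sim\mathcal N(0,\tau I)$, where $\tau\to\infty$. Shifting this law by $\zeta$ changes it by at most $|\zeta|/\sqrt\tau$ in total variation. Since $|D^m\mu|^2\le m!$,

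$$\mathbb E(D^m\mu(s_m)[v])^2=\mathbb E\int(\chi D^m\mu[v])^2+o(1).$$

Every derivative of $\chi$ of positive order tends to zero in $L^2$, and the derivatives of $\mu$ are bounded uniformly in $F$. Thus $\|D^m(\chi\mu)-\chi D^m\mu\|_{L^2}=o(1)$. Plancherel's theorem and Equation (6) give

$$\mathbb E\int(D^m(\chi\mu)[v])^2\le(2m-1)!!\Big(\prod_{j<m}w_j\Big)\int|D^m(\chi\mu)|^2.$$

The last integral is at most $m!+o(1)$, and $(2m-1)!!\,m!\le(2m)!$. □

### 3.1 Nested Window Estimator

Estimate the $k$th derivative from the most recent $L_k$ experiments:

$$\widehat D_k=\frac1{rL_k}\sum_{t=0}^{L_k-1}\sum_{j=1}^rF(Y_{n-t}^{(j)})\,H_k(Y_{n-t}^{(j)}-X_{n-t}).$$

In Equation (3), take $x=X_n$ and $z_k=X_{n-t_k}$, where the $t_k$ are now independent and uniform on $\{0,\dots,L_k-1\}$. Let $W_k$ be the symmetrization of $\mathbb E[v_0\otimes\dots\otimes v_{k-1}\mid X_1,\dots,X_n]$, with $W_0=1$. The *nested window (NW)* estimator is

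$$\widehat\mu^{NW}=\sum_{k=0}^{m-1}\langle W_k,\widehat D_k\rangle.\tag{7}$$

For $m=1$ this is a moving average. For $m=2$ it is $\widehat D_0+\langle X_n-\bar X,\widehat D_1\rangle$, where $\bar X$ averages the last $L_0$ states.

**Proposition 3.3.** *Let $d^{m-1}\le N<d^m$, and suppose that $A\ge\max\{2,d\delta\}$. With*

$$L_k=\left\lceil\frac{2^{-k}A^{2^k}}{d\delta}\right\rceil,\qquad k=0,\dots,m-1,\tag{8}$$

*we have $\limsup_n\sup_F\mathbb E(\widehat\mu^{NW}-\mu(X_n))^2\le Cd/(NA)$.*

*Proof.* The hypotheses imply that the $L_k$ are nondecreasing and that

$$2^{-k}A^{2^k}\le dw_k\le2^{1-k}A^{2^k}.$$

The vectors $v_0,\dots,v_{k-1}$ do not involve $t_k$. By Equation (2) and Lemma 3.1, the conditional mean of $\widehat\mu^{NW}$ given the states is therefore the average of $q(X_n)$ over $t_0,\dots,t_{m-1}$. Equation (5) thus bounds the limiting mean square of the conditional bias.

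By Equation (2), the $k$th term in Equation (7) has conditional variance at most $k!|W_k|^2/(Nw_k)$. Equation (4) and Minkowski's inequality now bound the limiting root MSE by

$$\sum_{k<m}\left(\frac{(2k)!\prod_{j<k}dw_j}{Nw_k}\right)^{1/2}+\left((2m)!\prod_{j<m}w_j\right)^{1/2}.$$

We have $\prod_{j<k}dw_j\le2^{k-k(k-1)/2}A^{2^k-1}$ and $A^{2^m}=d^{m+1}/N$. Hence this expression is at most

$$\left(\frac d{NA}\right)^{1/2}\sum_{k=0}^\infty\left((2k)!\,2^{2k-k(k-1)/2}\right)^{1/2}.$$

The series converges. □

### 3.2 Block Regression Estimator

An output-only estimator cannot evaluate score functions. We use regression on the states instead.

Fix $m,L\ge1$, and put $L_k=Ld^k$ and $T=L_{m-1}$. For each $k<m$, partition a block of $T$ consecutive experiments into sub-blocks of length $L_k$. Let $V$ be the space of sequences spanned by all products of a degree-$k$ monomial in the state with the indicator of a sub-block of length $L_k$, for $k<m$. Then

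$$\dim V\le\sum_{k<m}(T/L_k)d^k=mT/L.$$

For each experiment, let $z_k$ be the first state in its sub-block of length $L_k$, and evaluate the interpolant of Lemma 3.1 at that experiment's state. The degree-$k$ part of the interpolant stays fixed on each sub-block of length $L_k$. Therefore *the sequence of interpolated values belongs to $V$*.

We use the following result (Vovk 2001, Theorem 1). For features $\phi_i$, outcomes $|o_i|\le1$, and $a>0$, the forecasts

$$\widehat o_i=\phi_i^\top\Big(aI+\sum_{l\le i}\phi_l\phi_l^\top\Big)^{-1}\sum_{l<i}o_l\phi_l$$

satisfy, for every vector $\theta$,

$$\sum_i(\widehat o_i-o_i)^2\le\sum_i(\theta^\top\phi_i-o_i)^2+a|\theta|^2+\log\det\Big(I+a^{-1}\sum_i\phi_i\phi_i^\top\Big).\tag{9}$$

**Proposition 3.4.** *For all $m,L\ge1$, with $w=L\delta$ and $T=Ld^{m-1}$,*

$$\limsup_{n\to\infty}R_n^{\rm out}\le(2m)!\,w^md^{m(m-1)/2}+\frac{1+m\log(1+rT)}{Nw}.$$

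*Proof.* First suppose that all states of the block are known. Embed $V$ in $\mathbb R^{rT}$ by repeating each entry $r$ times. Let the $\phi_i$ be the rows of a matrix whose columns are an orthonormal basis of this space. Forecast the $rT$ outputs in order, with $a=1/(rT)$.

Let $u$ be the vector of conditional means of the outputs, and let $\theta$ represent its projection on $V$. Then $|\theta|^2\le rT$. Given the states, $o_i$ is independent of $\widehat o_i$. Taking conditional expectations in Equation (9) and cancelling the output variances gives

$$\sum_i\mathbb E[(\widehat o_i-u_i)^2\mid\text{states}]\le\operatorname{dist}(u,V)^2+1+\frac{mT}L\log(1+rT).$$

Estimate each experiment's mean by the average of its $r$ forecasts, clipped to $[-1,1]$. By Equation (5), the claimed bound holds in the limit for the MSE averaged over a block whose starting time tends to infinity.

At time $n$, draw $s$ uniformly from $\{1,\dots,T\}$ and treat experiment $n$ as the $s$th of a block. Generate the remaining $T-s$ states artificially. Their outputs are not needed. Let $e_s(x)\in[0,4]$ be the MSE at position $s$ when the state preceding the block is $x$. Our estimator has MSE $T^{-1}\sum_s\mathbb Ee_s(X_{n-s})$.

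The total variation distance between the laws of $X_{n-s}$ and $X_n$ tends to zero. Hence this MSE differs by $o(1)$, uniformly in $F$, from the block average $T^{-1}\sum_s\mathbb Ee_s(X_n)$. □

## 4 A GREEN ALGORITHM FOR THE NESTED WINDOW ESTIMATOR

The weights $W_k$ require no numerical integration. Let $M_{j,i}=L_j^{-1}\sum_{t<L_j}(X_{n-t}-X_n)^{\otimes i}$. Apply Lemma 3.1 to homogeneous polynomials of degree $k$ in $y-X_n$, and average over the ages. This gives

$$W_k=-\sum_{j<k}\frac{\operatorname{Sym}(W_j\otimes M_{j,k-j})}{(k-j)!},\qquad1\le k<m.\tag{10}$$

**ALGORITHM 1:** NW Estimator in the $n$th Experiment

1. Observe $X_n$ and run $r$ replications.
2. For each $k<m$, store $\sum_jF(Y_n^{(j)})H_k(Y_n^{(j)}-X_n)$ and update the sliding average $\widehat D_k$.
3. Update the sliding averages of tensor powers of the states, and recenter them at $X_n$ to obtain $M_{j,i}$ for $i+j<m$.
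4. Compute the $W_k$ from Equation (10), and output Equation (7).

For the order $m$ in Proposition 3.3, each of these tensors has at most $d^{m-1}\le N$ entries. Neither storage nor work per experiment grows with $n$.

## 5 OPTIMALITY OF GREEN SIMULATION ESTIMATORS

For the lower bounds, we seek a perturbation of the model that changes $\mu(X_n)$ but is hard to detect in the archive. Enlarge the probability space to carry a standard Brownian motion $(B_u)_{u\ge0}$ with $B_{t\delta}=X_{n-t}-X_n$ for $0\le t\le n$.

A *test function* has the form $g(y)=e^{-|y|^2/2d}\sum_\alpha p_\alpha y^\alpha$, where the sum is over a fixed finite set of multi-indices and the coefficients are functions of $B$. Put

$$\|g\|^2=\sum_\alpha d^{|\alpha|}\alpha!\,p_\alpha^2.$$

Let $G$ be a centered Gaussian field with covariance $e^{-|y-y'|^2/2d}$, independent of everything else. By stationarity, $\widetilde G=G(X_n+\cdot)$ is also independent of $B$ and the inputs. It has the expansion

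$$\widetilde G(y)=e^{-|y|^2/2d}\sum_\alpha\frac{\xi_\alpha y^\alpha}{\sqrt{d^{|\alpha|}\alpha!}},\tag{11}$$

with independent standard normal $\xi_\alpha$.

**Lemma 5.1.** *Let $\lambda\ge1$, and let $g$ be a test function with $0<\mathbb E\|g\|^2<\infty$. Every estimator satisfies*

$$\sup_F\mathbb E(\widehat\mu-\mu(X_n))^2\ge\frac{(\mathbb E\,Pg(0))^2}{9\lambda^2\big(\mathbb E\|g\|^2+r\sum_{t\ge0}\mathbb Eb_t^2\big)},\tag{12}$$

*where $b_t=g(B_{t\delta}+Z)$. For output-only estimators one may take $b_t=P(g\mathbf 1_{\{|\widetilde G|<\lambda\}})(B_{t\delta})$. For estimators that use outputs only from experiments $n-t$ with $t\delta\le w$, the sum may be restricted to these $t$.*

*Proof.* We may assume $|\widehat\mu|\le1$. Let $\psi(u)=\max\{-\lambda,\min\{u,\lambda\}\}/(2\lambda)$ and $f=\psi(G)$. Consider an auxiliary model in which the outputs are conditionally independent signs with means $f(Y_k^{(j)})$, and the target is $\mu_G=Pf(X_n)$.

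The MSE in this model is at most the left side of Equation (12). To see this, partition $\mathbb R^d$ into cubes of side $\varepsilon$. Given $G$, let $F$ equal an independent sign on each cube, with mean the value of $f$ at its center. This random $F$ is independent of the states and inputs. As $\varepsilon\to0$, the probability that two inputs share a cube tends to zero. Since $f$ is continuous, the joint law of $G$ and the data converges in total variation to that of the auxiliary model. Also $PF(X_n)-\mu_G\to0$ in $L^2$. Thus the MSE averaged over $F$ converges to the auxiliary MSE.

In the auxiliary model, condition on $B$, on the estimator's randomization, and, unless the estimator is output-only, on the inputs. Given $G$, the outputs $o_i$ that the estimator uses are independent signs. Their means $\pi_i\in[-1/2,1/2]$ are $f(Y_k^{(j)})$ in general and $Pf(X_k)$ in the output-only case.

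Let $\partial$ denote differentiation with respect to $\widetilde G$ in the direction $g$, and set

$$\Sigma=\sum_i\frac{o_i\,\partial\pi_i}{1+o_i\pi_i}-\sum_\alpha\sqrt{d^{|\alpha|}\alpha!}\;p_\alpha\xi_\alpha.$$

The function $\sum_o(\widehat\mu(o)-\mu_G)\prod_i[(1+o_i\pi_i)/2]$ is bounded and is Lipschitz in that direction. Gaussian integration by parts in Equation (11), followed by removal of the conditioning, gives

$$\mathbb E[(\widehat\mu-\mu_G)\Sigma]=\mathbb E\,\partial\mu_G=\mathbb E\psi'(\xi_0)\cdot\mathbb E\,Pg(0).$$

Here $\mathbb E\psi'(\xi_0)\ge1/(3\lambda)$. Given $G$ and the conditioning variables, the terms of the first sum in $\Sigma$ are independent and centered. Hence

$$\mathbb E\Sigma^2=\mathbb E\|g\|^2+\sum_i\mathbb E\frac{(\partial\pi_i)^2}{1-\pi_i^2}\le\mathbb E\|g\|^2+r\sum_t\mathbb Eb_t^2.$$

The Cauchy–Schwarz inequality completes the proof. □

Our main test function is a product of linear factors. The $k$th factor is close to one near the current state and is small on inputs older than a certain age.

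**Lemma 5.2.** *Let $a\ge2$ and $0<w\le\infty$. Let $\ell\ge0$ be the least integer with $a^{2^\ell}\ge d\min\{1,w\}$. There is a test function with*

$$Pg(0)\ge e^{-1/2},\qquad\mathbb E\|g\|^2\le2\max_{0\le j\le\ell}d^ja^{1-2^j},\qquad r\sum_{t\delta\le w}\mathbb Eg(B_{t\delta}+Z)^2\le C\Big(r+\frac{Na}d\Big).$$

*Proof.* If $d<64$, take $g(y)=e^{-|y|^2/2d}$. Then $Pg(0)=(1+1/d)^{-d/2}$ and $\|g\|=1$. The last quantity in the lemma is at most $r+N\int_0^\infty(1+2u/d)^{-d/2}du\le r+3N$.

Now let $d\ge64$. For $k<\ell$ we have $2^k<\log_2d$, so $2^{k+2}\le d$ and $\ell\le d/16$. Choose disjoint groups of $d_k=\lfloor2^{-k-2}d\rfloor\ge2^{-k-3}d$ coordinates, for $k<\ell$. At least $d/2$ coordinates remain unused. Write $y^{(k)}$ for the coordinates in group $k$, and set

$$a_k=2^{k+4}a^{2^k},\qquad u_k=\frac{a_k}{d_k},\qquad g(y)=e^{-|y|^2/2d}\prod_{k<\ell}\left(1-\frac{\langle y^{(k)},B_{u_k}^{(k)}\rangle}{a_k}\right).$$

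By symmetry, $Pg(0)=(1+1/d)^{-d/2}\ge e^{-1/2}$. The groups are independent, and $\mathbb E|B_{u_k}^{(k)}|^2=a_k$. Since $a^{2^k}<d$ for $k<\ell$,

$$\mathbb E\|g\|^2=\prod_{k<\ell}\Big(1+\frac d{a_k}\Big)\le\prod_{k<\ell}\frac d{a^{2^k}}(1+2^{-k-4})\le2d^\ell a^{1-2^\ell}.$$

At $y=B_u+Z$, the $k$th linear factor has mean $(1-u/u_k)_+$ and variance

$$d_k\big[(1+u)u_k+\min\{u,u_k\}^2\big]/a_k^2\le x/a_k,\qquad x:=1+2u.$$

Keeping the Gaussian factor only in the unused coordinates, we obtain

$$\mathbb Eg(B_u+Z)^2\le(1+x/d)^{-d/4}\prod_{k<\ell}\big(\mathbf 1_{\{u<u_k\}}+x/a_k\big).$$

Expand the product according to the first index at which the indicator is chosen. With $u_\ell=\infty$, the product is at most

$$\prod_{j<\ell}(1+x/a_j)\ \sum_{k=0}^\ell\frac{x^k\mathbf 1_{\{u<u_k\}}}{a_0\cdots a_{k-1}}.$$

The function $M\mapsto(1+x/(16M))^M$ is increasing, and $\sum_j1/a_j\le1/16$. Consequently,

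$$\prod_{j<\ell}(1+x/a_j)\le(1+x/d)^{d/16},\qquad x^k\le(16k)^k(1+x/d)^{d/16}\quad(k\le\ell),$$

with $0^0=1$. Combining these bounds gives

$$\mathbb Eg(B_u+Z)^2\le(1+2u/d)^{-d/8}\sum_{k=0}^\ell k^k2^{-k(k-1)/2}a^{1-2^k}\mathbf 1_{\{u<u_k\}}.$$

It remains to sum over $u=t\delta\le w$. For $k<\ell$, use

$$r\sum_t\mathbf 1_{\{t\delta<u_k\}}\le r+Nu_k\le r+2^{2k+7}Na^{2^k}/d.$$

For $k=\ell$, use

$$r\sum_{t\delta\le w}(1+2t\delta/d)^{-d/8}\le r+N\min\{w,8\}\le r+8Na^{2^\ell}/d.$$

The claim follows because $\sum_kk^k2^{2k-k(k-1)/2}<\infty$. □

**Theorem 5.3.** *Under Assumptions (A1)–(A3), let $d^{m-1}\le N<d^m$ and*

$$N_{\rm eff}=r+\frac Nd\left(\frac{d^{m+1}}N\right)^{2^{-m}}.$$

*There are absolute constants $c,C>0$ such that*

$$\frac c{N_{\rm eff}}\le\inf_nR_n^{\rm all}\le\limsup_{n\to\infty}R_n^{\rm all}\le\frac C{N_{\rm eff}}.$$

*Proof.* We have $N_{\rm eff}=r+NA/d$. For the upper bound, use SMC if $A<d\delta$, since then $N_{\rm eff}\le2r$. Use Proposition 2.1 if $A<2$. In the remaining case, use Proposition 3.3 and $N_{\rm eff}\le2NA/d$.

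For the lower bound, apply Lemma 5.2 with $a=2A$ and $w=\infty$. By Equation (1), $a^{2^j}\ge d^{j+1}/N$ for every $j$, so $\mathbb E\|g\|^2\le2Na/d$. Now apply Lemma 5.1 with $\lambda=1$. □

**Theorem 5.4.** *Under Assumptions (A1)–(A3), there is an absolute constant $c>0$ such that*

$$\frac c{r+N/d}\le\inf_nR_n^{\rm unb}\le\limsup_{n\to\infty}R_n^{\rm unb}\le\frac8{r+N/d}.$$

*Proof.* The upper bound is Proposition 2.1. For the lower bound, take a conditionally unbiased estimator with finite worst-case MSE. Let $F$ equal an independent fair sign $\sigma_Q$ on each cube $Q$ of a grid of side $\varepsilon$.

Condition on the states. Let $p_Q=\int_Qh(y;X_n)\,dy$, and let $I_Q$ indicate that some input lies in $Q$. Unbiasedness gives $\mathbb E[\widehat\mu\sigma_Q]=p_Q$. When $I_Q=0$, the estimator does not depend on $\sigma_Q$. Therefore $\mathbb E[\widehat\mu\sigma_QI_Q]=p_Q$.

The variables $\sigma_QI_Q$ are orthogonal, with second moments at most $\int_Q\nu$. By Bessel's inequality, the conditional MSE averaged over $F$ is at least

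$$\sum_Q\frac{p_Q^2}{\int_Q\nu}-\sum_Qp_Q^2.$$

The second sum is at most $\varepsilon^d$. Average over the states and let $\varepsilon\to0$. By Fatou's lemma and the Cauchy–Schwarz inequality, the worst-case MSE is at least

$$\mathbb E\int\frac{h(y;X_n)^2}{\nu(y)}\,dy\ge\frac{(\mathbb E\,Pg(0))^2}{r\sum_{t\ge0}\mathbb Eg(B_{t\delta}+Z)^2}.$$

Take $g$ from Lemma 5.2 with $a=2$ and $w=\infty$. □

The remaining results concern the following regime.

- (B1) $d\to\infty$, $r=d^{\rho+o(1)}$, and $N=d^{\kappa+o(1)}$, where $0\le\rho\le\kappa<\infty$ are fixed.

Define

$$\alpha(\kappa)=\kappa-1+\max_{j\ge0}\frac{j+1-\kappa}{2^j},\qquad\beta(\kappa)=\max_{j\ge0}\frac{j\kappa-j(j-1)/2}{j+1}.$$

Under (B1), $N_{\rm eff}=d^{\max\{\rho,\alpha(\kappa)\}+o(1)}$.

**Corollary 5.5.** *Assume (A1)–(A3) and (B1), with $\kappa$ not an integer and $\alpha(\kappa)>\rho$. Put $\omega_*=(\kappa-\lfloor\kappa\rfloor)/2$. The longest NW window satisfies $L_{m-1}\delta=d^{-\omega_*+o(1)}$. For every $\omega>\omega_*$ there is $\varepsilon>0$ with the following property. For large $d$ and every $n$, any estimator that uses outputs only from experiments $n-t$ with $t\delta\le d^{-\omega}$ has worst-case MSE at least $d^{\varepsilon}/N_{\rm eff}$.*

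*Proof.* Here $m=\lceil\kappa\rceil$ and $A=d^{b+o(1)}$, where $b=(m+1-\kappa)2^{-m}$. Since $2^{m-1}b=1-\omega_*$, the first claim follows from Equation (8).

Choose $b'\in(0,b)$ so close to $b$ that $2^{m-1}b'\ge1-\omega$ and $b'>(j+1-\kappa)2^{-j}$ for all $j<m$. This is possible because $\kappa>m-1$. Apply Lemma 5.2 with $a=d^{b'}$ and $w=d^{-\omega}$. For large $d$ we have $\ell\le m-1$ and $\mathbb E\|g\|^2\le2Na/d$. Lemma 5.1 gives the lower bound $c/(r+Nd^{b'-1})$, which exceeds $1/N_{\rm eff}$ by a power of $d$. □

At the critical age, $|X_n-X_{n-t}|^2$ is typically $d^{1-\omega_*+o(1)}$, and $1-\omega_*>1/2$. The second moment of the corresponding likelihood ratio is the exponential of this quantity. Thus a rule that retains only experiments whose densities resemble the current one discards output that an optimal estimator needs.

**Theorem 5.6.** *Under Assumptions (A1)–(A3) and (B1), both $\inf_nR_n^{\rm out}$ and $\limsup_{n\to\infty}R_n^{\rm out}$ equal $d^{-\max\{\rho,\beta(\kappa)\}+o(1)}$.*

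*Proof.* For the upper bound, use SMC if $\beta(\kappa)\le\rho$. Otherwise let $m\ge1$ attain the maximum defining $\beta(\kappa)$, and apply Proposition 3.4 with

$$L=\left\lceil\delta^{-1}\big(Nd^{m(m-1)/2}\big)^{-1/(m+1)}\right\rceil.$$

Then $L\to\infty$, and both terms of the bound are $d^{-\beta(\kappa)+o(1)}$. The lower bound is proved in Appendix A. □

## 6 EXAMPLES

Table 1 compares the three classes under (B1). The exponent of the effective sample size is the larger of $\rho$ and the entry shown.

*Table 1. Exponents of the effective sample size when $N=d^\kappa$*

| Class | $\kappa=1$ | $\kappa=2$ | $\kappa=3$ | $\kappa=4$ | $\kappa=5$ |
|---|---|---|---|---|---|
| All estimators | 1/2 | 5/4 | 17/8 | 49/16 | 129/32 |
| Conditionally unbiased | 0 | 1 | 2 | 3 | 4 |
| Output-only | 1/2 | 1 | 5/3 | 7/3 | 3 |

Take $r$ bounded, so that $\rho=0$. The best output-only estimator beats every conditionally unbiased estimator when $0<\kappa<2$. The order is reversed when $\kappa>2$, and then no choice of kriging kernel can match MLR in the minimax sense. For every $\kappa>1$, the NW estimator beats both classes by a power of $d$.

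Two further consequences hold without (B1). Since $A\ge A_1$, the effective sample size is at least of order $\sqrt N$ in every dimension $d\ge3$. On the other hand, the gain of conditionally unbiased reuse over SMC is of order $1+1/(d\delta)$, however large the archive becomes.

## 7 CONCLUSIONS AND FUTURE RESEARCH

For a driftless Gaussian random walk in at least three dimensions, Gaussian inputs, and a bounded black-box model, we determined the minimax value of an unlimited archive up to absolute constants. We also determined what is lost by requiring conditional unbiasedness and, at the level of exponents, by discarding the simulated inputs. The age at which output ceases to be useful depends on the order of the derivative it is used to estimate. Measured in units of $1/(d\delta)$ experiments, the NW windows are roughly $A,A^2,A^4,\dots$.

The constants in our proofs are large, and we have not tested the estimators numerically. The NW and block regression bounds are limits as $n\to\infty$, so explicit burn-in times would be useful. The credit risk example of Feng and Staum (2017) has two coordinates, a drift, and a Student $t$ copula, and our theorems do not cover it. Extensions to drift, mean reversion, and non-Gaussian inputs remain open, as does choosing the windows from the data.

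## APPENDIX

## A THE LOWER BOUND FOR OUTPUT-ONLY ESTIMATORS

We construct a polynomial that is appreciable at the current state and small along the preceding path. Its existence follows by comparing two log-determinants. Here $o(1)$ refers to $d\to\infty$, and constants may depend on $\kappa$, $\rho$, and the parameter $\varepsilon$ below.

Let $\eta=\max\{\rho,\beta(\kappa)\}$, $\gamma=\kappa-\eta\ge0$, and $m=\lfloor\gamma\rfloor+1$. Put

$$L=\lceil d^{-\gamma}/\delta\rceil,\qquad w=L\delta,\qquad Q=Nw^{m+1}d^{m(m-1)/2}.$$

Then $w=d^{-\gamma+o(1)}$ and $rL=Nw=d^{\eta+o(1)}$.

The numbers $\kappa-(j+1)\gamma+j(j-1)/2$, $j\ge0$, are nonnegative because $\eta\ge\beta(\kappa)$. Their successive differences are $j-\gamma$, so their minimum occurs at $j=m$. This minimum is the exponent of $Q$, and it is zero if $\eta=\beta(\kappa)$. If $\eta=\rho$, then $L=d^{o(1)}$. Thus

$$Q\ge d^{-o(1)},\qquad\min\{L,Q\}\le d^{o(1)}.\tag{13}$$

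Let $b=\lfloor d/(4m)\rfloor$. Choose $m$ disjoint groups of $4b$ real coordinates, and regard group $k$ as a vector $x^{(k)}\in\mathbb C^{2b}$. For a random walk $S$ with $S_0=0$ and $\mathcal N(0,\delta I_d)$ steps, define

$$\phi(x)=\bigotimes_{k=0}^{m-1}\frac{x^{(k)}}{\sqrt{2d}},\qquad M_s=I+r\sum_{j=1}^s\phi(S_j)\phi(S_j)^*,\qquad J(s)=\mathbb E\log\det M_s.$$

Fix $0<\varepsilon<(m-\gamma)/2$, and set

$$T_1=\lceil d^\varepsilon/\delta\rceil,\qquad\Lambda_k=(3b)^kL,\qquad b'=\lceil d^{2\varepsilon}/(\delta\Lambda_{m-1})\rceil,\qquad T_2=3b'\Lambda_{m-1}.$$

The exponent of $b'$ is $2\varepsilon+\gamma-m+1\in(0,1)$. For large $d$, therefore, $b'\le b$ and $3d^{2\varepsilon}\le T_2\delta\le6d^{2\varepsilon}$.

**Lemma A.1.** $J(T_1)\le d^{o(1)}T_1/L$.

*Proof.* Let $\Phi$ have rows $\phi(S_j)^\top$, $j\le T_1$, so that $\det M_{T_1}=\det(I+r\Phi\Phi^*)$. The determinant of a positive definite matrix is at most the product of the determinants of its two diagonal blocks. Hence, for any subspace $V\subset\mathbb C^{T_1}$ with orthogonal projection $\Pi$,

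$$\log\det M_{T_1}\le\dim V\cdot\log(1+r|\Phi|^2)+r|(I-\Pi)\Phi|^2.$$

The logarithm on the right has mean $O(\log d)$. Taking $V=\mathbb C^{T_1}$ gives $J(T_1)=O(T_1\log d)$.

Alternatively, take the complex span of the sub-block monomials of Section 3.2, with sub-block lengths $Ld^k$ and the last sub-blocks truncated at $T_1$. For large $d$, its dimension is at most $m(T_1/L+d^{m-1})\le2mT_1/L$. Apply Lemma 3.1 to each component of $\phi$. Since

$$|D^m\phi[v_0,\dots,v_{m-1}]|\le m!\,d^{-m/2}\prod_k|v_k|,$$

Equation (4) gives

$$r\,\mathbb E|(I-\Pi)\Phi|^2=O\big(rT_1w^md^{m(m-1)/2}\big)=O(QT_1/L).$$

The two choices together give $J(T_1)=O((T_1/L)\min\{L,1+Q\}\log d)$. Now use Equation (13). □

**Lemma A.2.** $J(T_2)\ge d^{-o(1)}T_2/L$.

*Proof.* Divide $(0,T_2]$ into $b'$ intervals of length $3\Lambda_{m-1}$, which we call siblings of level $m-1$. For $k\ge1$, divide the middle third of each level-$k$ interval into $b$ siblings of level $k-1$ and length $3\Lambda_{k-1}$. There are $n_0=T_2/(3^mL)$ intervals of level zero, called leaves.

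For a leaf $i$, let $\psi_i$ be the average of $\phi(S_j)$ over the $L$ indices in its middle third. Let $\Gamma$ be the Gram matrix of the $\psi_i$. By the Cauchy–Schwarz inequality, $M_{T_2}\succeq I+rL\sum_i\psi_i\psi_i^*$. Convexity of $x\mapsto\log(1+e^x)$ then gives

$$J(T_2)\ge n_0\log\left(1+rL\exp\big(n_0^{-1}\mathbb E\log\det\Gamma\big)\right).\tag{14}$$

For a level-$k$ interval $I$, let $\xi_I$ be half the difference between the increments of $S^{(k)}$ over the first and last thirds of $I$. The $\xi_I$ are independent Gaussian vectors, with independent real coordinates of variance $\Lambda_k\delta/2$. For $j$ in the middle third of $I$, write

$$S_j^{(k)}=\xi_I+R_j^{(k)}.$$

Computing covariances shows that the family $R$ is independent of all the $\xi_I$. Its law is invariant under multiplication by a complex number of modulus one.

Replace $R$ by $\zeta R$, where $\zeta\in\mathbb C$, and call the resulting Gram matrix $\Gamma(\zeta)$. By the Cauchy–Binet formula, $\det\Gamma(\zeta)$ is a sum of squared moduli of polynomials in $\zeta$. Its logarithm is therefore subharmonic. Averaging over $|\zeta|=1$ yields

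$$\mathbb E\log\det\Gamma\ge\mathbb E\log\det\Gamma(0).$$

At $\zeta=0$ we have $\psi_i=\bigotimes_k(\xi_{I_k}/\sqrt{2d})$, where $I_k$ is the level-$k$ interval containing leaf $i$. Let $\xi_{I_k}^\perp$ be the component of $\xi_{I_k}$ orthogonal to the vectors of the earlier siblings of $I_k$. The tensor $\bigotimes_k\xi_{I_k}^\perp$ is orthogonal to $\psi_{i'}$ for every earlier leaf $i'$, as one sees at the highest level where the two leaves lie in different intervals. Hence the squared distance from $\psi_i$ to the span of its predecessors is at least $\prod_k(|\xi_{I_k}^\perp|^2/2d)$.

Each $|\xi_{I_k}^\perp|^2$ is $\Lambda_k\delta/2$ times a chi-square variable with at least $2b+2$ degrees of freedom. By Jensen's inequality applied to its reciprocal, that variable has mean logarithm at least $\log(2b)$. The Gram determinant is the product of the successive squared distances, so

$$n_0^{-1}\mathbb E\log\det\Gamma\ge\sum_{k<m}\log\frac{b\Lambda_k\delta}{2d}\ge\log\big(c\,w^md^{m(m-1)/2}\big).$$

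Equation (14) now gives $J(T_2)\ge n_0\log(1+cQ)$, and Equation (13) completes the proof. □

*Proof of the lower bound in Theorem 5.6.* Since $T_2/T_1\ge d^\varepsilon$, the two lemmas provide a deterministic $s\in(T_1,T_2]$ such that

$$\mathbb E\Delta\ge d^{-o(1)}/L,\qquad\Delta:=\log\det M_s-\log\det M_{s-1}.$$

Put $\theta=M_s^{-1}\phi(S_s)$ and $v=\theta^*\phi(S_s)$. The matrix determinant lemma gives

$$1\ge rv=1-e^{-\Delta}\ge\frac\Delta{1+\Delta},\qquad\Delta\le\log(1+r|\phi(S_s)|^2).$$

Let $\mathcal E=\{|S_s|^2\le2ds\delta\}$. On $\mathcal E$ we have $\Delta=O(\log d)$. Its complement has probability at most $e^{-cd}$, and $\mathbb E\Delta^2$ is at most polynomial in $d$. Consequently,

$$\bar v:=\mathbb E[v\mathbf 1_{\mathcal E}]\ge\frac{d^{-o(1)}}{rL}=d^{-\eta-o(1)}.\tag{15}$$

Realize the walk as $S_j=B_{(s-j)\delta}-B_{s\delta}$ for $0\le j\le s$, and define

$$q(u)=\mathbf 1_{\mathcal E}\operatorname{Re}\theta^*\phi(S_s+u),\qquad g(y)=e^{-|y|^2/2d}\,q\big((1+1/d)y\big).$$

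From $\theta^*M_s\theta=v$ we get

$$q(0)=v\mathbf 1_{\mathcal E},\qquad|\theta|^2\le v,\qquad r\sum_{t=0}^{s-1}q(B_{t\delta})^2\le v\mathbf 1_{\mathcal E}.\tag{16}$$

The polynomial $q$ has degree at most one in each real coordinate. Completing the square therefore gives

$$Pg(u)=(1+1/d)^{-d/2}e^{-|u|^2/(2d+2)}q(u).$$

In particular, $|Pg|\le|q|$ and $\mathbb E\,Pg(0)\ge e^{-1/2}\bar v$.

To bound $\|g\|$, expand each tensor factor in the functions $1$ and $y_i^{(k)}/\sqrt{2d}$. Their products across groups, multiplied by $e^{-|y|^2/2d}$, are orthonormal for the complexified norm. In each group, this expansion acts on the coefficients by a linear map with squared norm at most $4+|S_s|^2/(2d)$. Taking real parts does not increase the norm. Hence

$$\|g\|^2\le(4+s\delta)^mv\mathbf 1_{\mathcal E}\le Cd^{2m\varepsilon}v\mathbf 1_{\mathcal E}.\tag{17}$$

The Cauchy–Schwarz inequality also gives

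$$g(y)^2\le\|g\|^2e^{-|y|^2/d}\sum_{k\le m}\frac{(|y|^2/d)^k}{k!}\le2^m\|g\|^2e^{-|y|^2/2d}.\tag{18}$$

Apply the output-only form of Lemma 5.1 with $\lambda=\log d$. For $t<s$, independence of $\widetilde G$ and $B$, together with Equation (18), yields

$$\mathbb Eb_t^2\le2\,\mathbb Eq(B_{t\delta})^2+2^{m+2}e^{-\lambda^2/2}\,\mathbb E\|g\|^2.$$

Since $rs$ is polynomial in $d$, Equations (16) and (17) give $r\sum_{t<s}\mathbb Eb_t^2\le(2+o(1))\bar v$.

For $t\ge s$, use $\mathbb Eb_t^2\le\mathbb Eg(B_{t\delta}+Z)^2$, Equations (17) and (18), and $v\le1$. As $(s-1)\delta\ge d^\varepsilon$,

$$r\sum_{t\ge s}\mathbb Eb_t^2\le Cd^{2m\varepsilon}N\int_{d^\varepsilon}^\infty(1+u/d)^{-d/2}\,du.$$

This decays faster than every power of $d$, so it is $o(\bar v)$. Equations (12) and (15) now give, uniformly in $n$,

$$R_n^{\rm out}\ge\frac{c\,\bar v}{d^{2m\varepsilon}\log^2d}\ge d^{-\eta-2m\varepsilon-o(1)}.$$

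Let $\varepsilon\downarrow0$. □
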